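# Technical Note: A Short Proof of Second-Level Hardness for Argumentation near Tractable Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dvořák showed that skeptical preferred acceptance, and credulous and skeptical semi-stable and stage acceptance, remain complete for the second level of the polynomial hierarchy at constant distance from bipartite or symmetric frameworks. For stage semantics he also showed this at distance 1 from acyclic frameworks, and on frameworks without even cycles. We give a short, self-contained proof of all these results. The semi-stable and stage results follow from one lemma about literals and clauses, by adding one and two arguments respectively. The proof also lowers several of the distances.

## 1 Overview

Ordyniak and Szeider [8] asked how hard it is to reason in an argumentation framework that becomes acyclic, even-cycle-free, bipartite or symmetric after a few arguments are deleted. For the last two classes they proved NP- and coNP-hardness at distance 1. Dvořák [5] then proved second-level hardness at small constant distances. We reprove Theorems 1–8 of [5], with the bounds shown in Table 1.

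| | acyclic | noeven | bipartite | symmetric |
|---|---|---|---|---|
| $Skept_{prf}$ | – | – | 1 | 2 |
| $Cred_{sem}$, $Skept_{sem}$ | – | – | 1 | **1** (2) |
| $Cred_{stg}$, $Skept_{stg}$ | 1 | 0 | **2** (4) | **3** (4) |

Table 1: An entry $k$ means second-level completeness on instances of distance at most $k$. Where the bound of [5] is larger, it is given in parentheses. A dash marks a problem that is polynomial for every fixed distance [8]. We make no claim of optimality.

The proof in [5] uses six reductions from two source problems. Three of them adapt the reduction of Dvořák and Woltran [6], and two of these rely on its correctness proof. Another starts from minimal-model reasoning [7] and needs an ordered family of auxiliary arguments, one per clause.

Our simplification is to normalise the formula first, so that one fixed assignment to the existential atoms satisfies all clauses except a unit clause $\{t\}$. We then compare only *sets of literals*, and ask whether $t$ lies in every conflict-free one of maximal range. This comparison (Lemma 2) works for symmetric and acyclic graphs alike, and it yields both lower rows of Table 1. Neither the hardness theorems of [6, 7] nor the ordered family is needed.

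Several ingredients come from earlier work. The graph of literals and clauses goes back to [2], and monotone clauses are used to obtain bipartiteness in [8]. Recording the universal assignment in the range is the idea of [6]. Adding a switch literal to clauses is a standard device. Our arguments $g$ and $u,v$ in Reductions 2 and 3 are adapted from Reductions 3, 4 and 6 of [5], and one-way attacks between complementary literals underlie the acyclic case there. For preferred semantics we keep the idea of [4] and of Reductions 1 and 2 of [5], and give one short proof for both graph classes.

The note has two further sections:

- Section 2 fixes the terminology.
- Section 3 proves the two lemmas and then treats preferred, semi-stable and stage semantics in turn.

## 2 Preliminaries

**Definition 1.** An *argumentation framework* (AF) [3] is a finite directed graph $F=(A,R)$. Its vertices are called *arguments*, and $a$ *attacks* $b$, written $a\rightarrowtail b$, if $(a,b)\in R$. The attack is *mutual* if also $b\rightarrowtail a$. A set attacks $b$ if one of its members does. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and all arguments that $S$ attacks.

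**Definition 2.** A set $S\subseteq A$ is *conflict-free* if it attacks none of its members. It is *admissible* if, in addition, it attacks every attacker of its members. It is

- a *stable* extension if it is conflict-free and $S^+=A$;
- a *preferred* ($prf$) extension if it is a maximal admissible set;
- a *semi-stable* ($sem$) extension if it is admissible and has maximal range among admissible sets;
- a *stage* ($stg$) extension if it is conflict-free and has maximal range among conflict-free sets.

Maximality always refers to inclusion.

Given an AF and an argument, $Cred_\sigma$ asks whether some $\sigma$-extension contains the argument, and $Skept_\sigma$ asks whether all do. For $\sigma\in\{prf,sem,stg\}$, being a $\sigma$-extension is a coNP property by definition. Hence $Cred_\sigma\in\Sigma_2^P$ and $Skept_\sigma\in\Pi_2^P$, and only hardness remains to be proved.

**Definition 3.** For a graph class $\mathcal G$, the distance $\mathrm{dist}_{\mathcal G}(F)$ is the least number of arguments whose deletion puts $F$ in $\mathcal G$.

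We use four classes: ACY (no directed cycle), NOEVEN (no directed cycle of even length), BIP (the arguments split into two conflict-free sets) and SYM (all attacks are mutual and, as in [1], there are no self-attacks). Allowing self-attacks in SYM could only decrease distances.

Our bounds for ACY, BIP and SYM also hold with "$=k$" in place of "$\le k$". Indeed, a bounded distance can be computed in polynomial time. Adding an isolated self-attacking argument raises it by one and changes no preferred, semi-stable or stage extension.

## 3 Technical Results

We reduce from the validity of formulas $\Phi=\forall Y\exists Z\,\varphi$ with $\varphi$ in CNF, which is $\Pi_2^P$-complete [9]. This is the only outside result we use.

Put $X=Y\cup Z$, $L=X\cup\bar X$ and $L_Y=Y\cup\bar Y$. Let $C$ be the set of clauses of $\varphi$, viewed as subsets of $L$. We identify an assignment with the set of literals it makes true, so a *model* is an assignment to $X$ that meets every clause of $C$. Thus $\Phi$ is valid iff every assignment to $Y$ is contained in a model.

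**Lemma 1.** *Validity remains $\Pi_2^P$-hard for formulas with the following properties.*

1. *There is an atom $t\in Z$ such that $\{t\}\in C$ and every other clause meets $\bar Z$.*
2. *The literals can be coloured red and blue so that complementary literals differ in colour and every clause is monochromatic.*

*Proof.* Take new existential atoms: $t$, and $x'$ for each old atom $x$. In every old clause, replace each negative literal $\bar x$ by $x'$ and add the literal $\bar t$. Then add the clause $\{t\}$ and all clauses $\{\bar x,\bar x'\}$.

A model of the old formula extends to one of the new formula by making $t$ true and $x'$ equal to $\neg x$. Conversely, in a model of the new formula $t$ is true and $x'$ implies $\neg x$, so the old clauses hold. Validity is therefore preserved.

Property 1 is immediate. For property 2, colour $\bar t$ and all atoms other than $t$ red, and their complements blue. □

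From now on $\Phi$ has these properties. Write $d_l$ for the unit clause $\{l\}$, and put

$$D=C\cup\{d_l\mid l\in L_Y\},\qquad A=L\cup D.$$

The added unit clauses only record the assignment to $Y$; the word "model" still refers to $C$.

**Definition 4.** Let $B=\{(x,\bar x)\mid x\in X\}\cup\{(l,d)\mid d\in D,\ l\in d\}$. We define three AFs on $A$:

- $G_1$ has the attacks in $B$ and their reverses.
- $G_2$ is $G_1$ without the attacks on $t$.
- $G_3$ has the attacks in $B$, and $z\rightarrowtail\bar t$ for all $z\in Z$.

The AFs $G_1$ and $G_2-\{t\}$ are symmetric. Both $G_1$ and $G_2$ are bipartite: give each clause the colour opposite to that of its literals. The AF $G_3$ is acyclic, since its attacks run forward in the order $X,\bar X,D$.

The following facts hold in each $G_i$ and will be used freely.

- A set $S\subseteq L$ attacks $d\in D$ iff it meets $d$.
- A conflict-free $S\subseteq L$ has no complementary pair. If it attacks all of $C$, it is therefore contained in a model.
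- Every model is conflict-free, as it omits $\bar t$. So is $\alpha\cup\bar Z$ for every assignment $\alpha$ to $Y$, as it contains no atom of $Z$.

Call a conflict-free set $S\subseteq L$ *optimal* in $G_i$ if its range is maximal among the conflict-free subsets of $L$.

**Lemma 2.** *In each of $G_1,G_2,G_3$:*

1. *every optimal set contains exactly one of $t$ and $\bar t$;*
2. *$\Phi$ is valid iff no optimal set contains $\bar t$.*

*Proof.* (1) The only literal in conflict with $t$ is $\bar t$. If a conflict-free $S\subseteq L$ contains neither, we can add $t$, and the range gains $d_t$.

(2) Suppose $\Phi$ is not valid, and let $\alpha$ be an assignment to $Y$ that lies in no model. Choose an optimal $S$ with $S^+\supseteq(\alpha\cup\bar Z)^+$. Then $S$ attacks $d_l$ for every $l\in\alpha$, so $\alpha\subseteq S$. By Lemma 1(1), $S$ also attacks every clause of $C$ other than $d_t$. Since $S$ lies in no model, $t\notin S$. Hence $\bar t\in S$.

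Suppose $\Phi$ is valid, and let $S\subseteq L$ be conflict-free with $\bar t\in S$. Choose a model $M\supseteq S\cap L_Y$. Then $M$ attacks every member of $D$ that $S$ attacks. Also, every literal in $S^+$ lies in $M^+$:

- In $G_1$ and $G_2$ we have $L\subseteq M^+$, using $t\in M$.
- In $G_3$ we have $\bar X\subseteq M^+$. Atoms are unattacked, so an atom in $S^+$ belongs to $S$. It is not in $Z$, because $\bar t\in S$. So it lies in $S\cap Y\subseteq M$.

Thus $S^+\subseteq M^+$. Since $d_t\in M^+\setminus S^+$, the set $S$ is not optimal. □

We now attach a few arguments to these graphs. All constructions take polynomial time.

**Reduction 1.** *Obtain $F_{prf}$ from $G_1$ by adding an argument $u$, arguments $v_a$ for $a\in A\setminus L_Y$, and the attacks*

$$c\rightarrowtail u\quad(c\in C),\qquad u\rightarrowtail v_a\rightarrowtail a\quad(a\in A\setminus L_Y).$$

*The arguments $v_a$ may be taken pairwise distinct or all equal.*

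**Proposition 1.** *With either choice, $\Phi$ is valid iff every preferred extension of $F_{prf}$ contains $u$.*

*Proof.* Every assignment to $Y$ is admissible, since all attacks on $L_Y$ are mutual. For every model $M$, the set $M\cup\{u\}$ is admissible: the one-way attacks on it come from $C$, which $M$ attacks, and from the $v_a$, which $u$ attacks.

Now let $E$ be any admissible set. If it contains some $a\in A\setminus L_Y$, then it contains $u$, the only attacker of $v_a$. As the clauses of $C$ attack $u$, it follows that $E\cap C=\emptyset$. So $E$ does not attack $u$, and hence contains no $v_a$. This leaves two cases:

- (i) $u\notin E$. Then $E\subseteq L_Y$.
- (ii) $u\in E$. Then $E\cap L$ attacks all of $C$, and so lies in a model.

If $\Phi$ is valid, a set of type (i) is properly contained in $M\cup\{u\}$ for some model $M$, so it is not preferred. If $\Phi$ is not valid, take an assignment to $Y$ that lies in no model and extend it to a preferred extension. This extension cannot be of type (ii). □

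**Theorem 1.** *$Skept_{prf}$ is $\Pi_2^P$-complete on AFs with $\mathrm{dist}_{BIP}\le1$, and also on AFs with $\mathrm{dist}_{SYM}\le2$.*

*Proof.* Apply Proposition 1. If the $v_a$ are distinct, deleting $u$ leaves $G_1$ with pendant vertices, which is bipartite. If they all equal one argument $v$, deleting $u$ and $v$ leaves the symmetric AF $G_1$. □

**Reduction 2.** *Obtain $F_{sem}$ from $G_1$ by adding an argument $g$ that attacks itself and every member of $D$.*

**Proposition 2.** *The semi-stable extensions of $F_{sem}$ are the optimal sets of $G_1$.*

*Proof.* No conflict-free set contains or attacks $g$, so every admissible set is a subset of $L$. Conversely, every conflict-free subset of $L$ is admissible, since all attacks on literals are mutual. These sets have the same ranges in $F_{sem}$ as in $G_1$. □

**Theorem 2.** *$Cred_{sem}$ is $\Sigma_2^P$-complete and $Skept_{sem}$ is $\Pi_2^P$-complete on AFs that become both bipartite and symmetric when one argument is deleted.*

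*Proof.* By Proposition 2 and Lemma 2, $\Phi$ is valid iff $t$ is skeptically accepted, iff $\bar t$ is not credulously accepted. Moreover $F_{sem}-\{g\}=G_1$. □

**Reduction 3.** *For $i\in\{2,3\}$, obtain $F^i_{stg}$ from $G_i$ by adding arguments $u,v$ and the attacks*

$$d\rightarrowtail u\quad(d\in D),\qquad u\rightarrowtail v,\qquad v\rightarrowtail v.$$

**Proposition 3.** *The stage extensions of $F^i_{stg}$ that contain $u$ are the sets $S\cup\{u\}$ with $S$ optimal in $G_i$. Every other stage extension contains $t$, and hence omits $\bar t$.*

*Proof.* A conflict-free set has $v$ in its range iff it contains $u$. So the range of such a set can be exceeded only by another such set. These sets are exactly the sets $S\cup\{u\}$ with $S\subseteq L$ conflict-free, and their ranges are $S^+\cup\{u,v\}$. This proves the first claim.

For the second claim, list the arguments other than $v$ in the order $t$, $X\setminus\{t\}$, $\bar X$, $D$, $u$. None of them attacks itself, and every attack among them runs forward or is mutual. Going through the list and taking each argument not attacked by one already taken therefore yields a stable extension $K$ of $F^i_{stg}-\{v\}$.

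Let $E$ be a stage extension without $u$. Then $v\notin E^+$, so $E^+\subseteq K^+$, and maximality gives $E^+=K^+$. In particular $t\in E^+$. As $t$ is unattacked, $t\in E$. □

**Theorem 3.** *$Cred_{stg}$ is $\Sigma_2^P$-complete and $Skept_{stg}$ is $\Pi_2^P$-complete on each of the following classes:*

1. *AFs that have no even cycle and satisfy $\mathrm{dist}_{ACY}=1$;*
2. *AFs that satisfy both $\mathrm{dist}_{BIP}\le2$ and $\mathrm{dist}_{SYM}\le3$.*

*Proof.* By Proposition 3 and Lemma 2, $\Phi$ is valid iff $t$ is skeptically accepted in $F^i_{stg}$, iff $\bar t$ is not credulously accepted there. The only cycle of $F^3_{stg}$ is the self-attack of $v$, which gives (1). The AF $F^2_{stg}-\{u,v\}$ is bipartite and $F^2_{stg}-\{t,u,v\}$ is symmetric, which gives (2). □

## References

[1] S. Coste-Marquis, C. Devred and P. Marquis. Symmetric argumentation frameworks. In *ECSQARU 2005*, LNCS 3571, pages 317–328, 2005.

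[2] Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. *Theor. Comput. Sci.*, 170:209–244, 1996.

[3] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.*, 77:321–357, 1995.

[4] P. E. Dunne and T. J. M. Bench-Capon. Coherence in finite argument systems. *Artif. Intell.*, 141:187–203, 2002.

[5] W. Dvořák. Technical note: Exploring $\Sigma_2^P$/$\Pi_2^P$-hardness for argumentation problems with fixed distance to tractable classes. arXiv:1201.0478, 2012.

[6] W. Dvořák and S. Woltran. Complexity of semi-stable and stage semantics in argumentation frameworks. *Inf. Process. Lett.*, 110:425–430, 2010.

[7] T. Eiter and G. Gottlob. Propositional circumscription and extended closed-world reasoning are $\Pi_2^P$-complete. *Theor. Comput. Sci.*, 114:231–245, 1993.

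[8] S. Ordyniak and S. Szeider. Augmenting tractable fragments of abstract argumentation. In *IJCAI 2011*, pages 1033–1038, 2011. arXiv:1104.2842.

[9] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.*, 3:23–33, 1976.
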